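\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Pco}{P_{\mathrm{co}}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Flex}{\mathsf{Flex}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\nd}{\mathsf{nd}}
\newcommand{\Nats}{\mathsf{Nats}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\mk}[1]{\widehat{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\lceil #1\rceil}
\newcommand{\id}[1]{\mathit{#1}}
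\newcommand{\rn}[1]{\textsc{(#1)}}
\newcommand{\Res}[3]{\Vdash\langle #1;#2\rangle\Rightarrow #3}

\title{Flexible coinductive logic programming with algebraic proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logic programs with coclauses define predicates whose meaning lies between the inductive and the coinductive one.
Dagnino, Ancona and Zucca gave a resolution procedure for them, and proved it complete for atoms with a regular proof.
We extend their theorem from regular to \emph{algebraic} proofs, those generated by a first-order recursion scheme.
Here a proof is taken together with its terms and with the finite derivations required by coclauses.
We add two rules to the operational semantics, which introduce and apply clauses as coinductive hypotheses.
The result is still a semi-algorithm and, for every finite program with coclauses, it is sound and complete with respect to the declarative semantics restricted to algebraic proofs.
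This semantics contains the regular one, in general strictly.
We also show that no sound semi-algorithm remains complete if either the terms or the finite derivations are left unrestricted, or, by a recent theorem of Xiao and Sun, if schemes of order four are allowed.
\end{abstract}

\section{Introduction}

Cycle detection lets a logic program reason about infinite objects, but only when some goal is eventually repeated.
Consider the program in Figure~\ref{fig:intro}, where numbers are built from $z$ and $s$.

\begin{figure}[ht]
\[
\begin{array}{lcl}
\id{from}(N,[N|L]) &\leftarrow& \id{from}(s(N),L).\\
\id{from}(N,L) &\Leftarrow&\\
\id{min}(z,Y,z) &\leftarrow&\\
\id{min}(s(X),z,z) &\leftarrow&\\
\id{min}(s(X),s(Y),s(Z)) &\leftarrow& \id{min}(X,Y,Z).\\
\id{minElem}([N],N) &\leftarrow&\\
\id{minElem}([N|L],M) &\leftarrow& \id{minElem}(L,M_1),\ \id{min}(N,M_1,M).\\
\id{minElem}([N|L],N) &\Leftarrow&
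\end{array}
\]
\caption{The list of numbers starting from $N$, and the least element of a list.}\label{fig:intro}
\end{figure}

The lines written with $\Leftarrow$ are \emph{coclauses}, in the sense of Dagnino, Ancona and Zucca~\cite{DAZ20}.
An atom is true if it has a possibly infinite proof tree made of clauses, and each node of this tree also has a finite proof tree in which coclauses may be used.
We call the latter a \emph{bound} for the node.
Thus $\id{from}$ is coinductive, $\id{min}$ is inductive, and $\id{minElem}$ is neither: its coclause forces the result to occur in the list.

The operational semantics of~\cite{DAZ20}, \emph{flexible coSLD resolution}, refines the coSLD resolution of Simon et al.~\cite{SMBG06}.
The main theorem of~\cite{DAZ20} says that it computes exactly the correct answers witnessed by a \emph{regular} proof tree, one with finitely many distinct subtrees.
The goal $\id{from}(z,L),\id{minElem}(L,M)$ is out of its reach.
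It has a correct answer, with $L$ the list of all numbers and $M=z$, but every proof of it contains infinitely many distinct atoms.

Some restriction on proofs is unavoidable, because truth is not semi-decidable~\cite{AD15}.
Yet this answer has a simple finite description. The list is generated by the equation
\[ \Nats(x)=[\,x\,|\,\Nats(s(x))\,], \]
and the proof by equations of the same form.
Such systems are first-order recursion schemes, and the trees they generate are called \emph{algebraic}~\cite{Cou83}.
Regular trees correspond to schemes without parameters.

Our main result (Theorems~\ref{thm:sound} and~\ref{thm:complete}) extends soundness and completeness from regular to algebraic proofs.
We call \emph{certificate} a proof tree together with the bounds of its nodes, seen as a single tree which also contains the terms.
We add two rules to flexible coSLD resolution, and prove that the resulting semi-algorithm computes exactly the answers having algebraic certificates.
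The program may be any finite set of definite clauses and coclauses. No linearity or productivity condition is imposed, and bodies may have local variables.

The new rules allow a universally quantified clause to act as a coinductive hypothesis.
This idea is due to Fu et al.~\cite{FKSP16}, and hypotheses containing irregular terms were used by Basold et al.~\cite{BKL19}.
Our main contribution is the completeness theorem: from \emph{any} scheme that happens to generate a certificate, one obtains finitely many such hypotheses which prove each other.

We also show that three natural ways of going further fail (Theorem~\ref{thm:limits}).
No sound semi-algorithm is complete if the proof tree is algebraic but the bounds are arbitrary, or if the tree of applied clauses is regular but the terms are arbitrary.
By a result of Xiao and Sun~\cite{XS26}, none is complete for certificates generated by schemes of order four.

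Section~\ref{sec:basic} collects basic notions. Section~\ref{sec:cert} defines the algebraic declarative semantics, and Section~\ref{sec:op} the operational one.
Examples are in Section~\ref{sec:ex}, the results in Section~\ref{sec:results}, and related work in Section~\ref{sec:related}.
The appendix contains the remaining proofs.

\section{Logic programs and algebraic trees}\label{sec:basic}

\paragraph{Logic programs with coclauses}
We work in the setting of~\cite{DAZ20}.
Fix a first-order signature with at least one function symbol; in statements about algorithms it is effectively given.
Terms and atoms are possibly infinite trees, and are \emph{ground} if they have no variables.
A \emph{substitution} maps a finite set of variables to terms, and leaves the others unchanged.
We compose substitutions from left to right, and write $\theta\sqsubseteq\sigma$ if $\sigma$ extends $\theta$.

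A \emph{program} is a finite set of clauses $A\leftarrow B_1,\dots,B_n$ made of finite atoms.
For a set $Q$ of clauses, $\Ind(Q)$ is the least set of ground atoms closed under their ground instances.
A \emph{comodel} of $Q$ is a set $I$ of ground atoms, each of which is the head of such an instance with body in $I$.

A \emph{program with coclauses} is a pair $\langle P,\Pco\rangle$ of programs, fixed from now on.
A comodel of $P$ is \emph{bounded} if it is included in $\Ind(P\cup\Pco)$.
The \emph{declarative semantics} $\Flex$ is the union of all bounded comodels, and the \emph{regular declarative semantics} $\Reg$ is the union of the finite ones.

\paragraph{Algebraic trees}
We refer to Courcelle~\cite{Cou83} for this paragraph.
An \emph{expression} is a finite term built from variables, symbols of a ranked alphabet, and ranked \emph{nonterminals}.
A \emph{scheme} consists of one equation $F(x_1,\dots,x_m)=e_F$ for each of finitely many nonterminals.
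The expression $e_F$ has a symbol at its root, and its variables are among the \emph{parameters} $x_1,\dots,x_m$.
A scheme has a unique solution, which assigns to $F$ a tree $\sem F$ over the symbols and the parameters.
Every expression $e$ then denotes a tree $\sem e$, where
$\sem{F(e_1,\dots,e_m)}=\sem F[x_j\mapsto\sem{e_j}]_j$.
Trees of the form $\sem e$ are \emph{algebraic}. A substitution or a clause is algebraic if its terms are.

A scheme is \emph{trim} if every parameter of each $F$ occurs in $\sem F$.
Deleting the other parameters, with the corresponding arguments, makes a scheme trim without changing the trees.
In a trim scheme, $\sem{e'}$ is a subtree of $\sem e$ whenever $e'$ is a subexpression of $e$.

Algebraic trees are effectively closed under applying a symbol, taking a subtree, and substitution.
They are also closed under replacing constants by variables, which become extra parameters.
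If $u$ is algebraic and is not a variable, the equation $v=u[X\mapsto v]$ has a unique solution $v$, which is algebraic and has variables in $\Var(u)\setminus\{X\}$.
A scheme for $v$ is obtained by adding one nonterminal.

\paragraph{Unification}
\emph{Equality of two algebraic trees, given by schemes, is decidable.}
Indeed, this problem is interreducible with equivalence of deterministic pushdown automata~\cite{Cou83}, which S\'enizergues proved decidable~\cite{Sen01}.
This is the only deep result needed for our semi-algorithm. It enters through the following lemma, whose proof is the standard elimination of variables.

\begin{lemma}\label{lem:mgu}
Let $E$ be a finite set of equations between algebraic terms. It is decidable whether $E$ has a unifier.
If it has one, then it has an idempotent algebraic unifier $\mu$, involving only variables of $E$, such that the unifiers of $E$ are exactly the $\sigma$ with $\sigma=\mu\sigma$.
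If moreover some equation of $E$ has two different sides, then some variable of $E$ occurs in no term $X\mu$.
\end{lemma}

We call $\mu$ the \emph{mgu} of $E$.

\section{Certificates and invariants}\label{sec:cert}

\paragraph{Certificates}
For each predicate symbol $p$, take a new one $\mk p$ of the same arity.
Atoms with the old symbols are \emph{plain}, and the others are \emph{marked}.
We write $\mk A$ for the marked version of $A$, with $\mk A=A$ if $A$ is already marked. Set
\begin{align*}
\mk P&=\{\mk A\leftarrow\mk B_1,\dots,\mk B_n \mid (A\leftarrow B_1,\dots,B_n)\in P\cup\Pco\},\\
P^+&=\{A\leftarrow\mk A,B_1,\dots,B_n \mid (A\leftarrow B_1,\dots,B_n)\in P\}.
\end{align*}

Using a new symbol $\nd$ of each positive arity, we write $\nd(D,\pi_1,\dots,\pi_n)$ for the proof tree with \emph{label} $D$ and immediate subproofs $\pi_1,\dots,\pi_n$.
Its \emph{nodes} are the occurrences of $\nd$.
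In a proof tree in $Q$, the label of each node and the labels of its immediate subproofs form the head and the body of a ground instance of a clause of $Q$.
A proof tree is \emph{finite} if it has finitely many nodes; its labels may still be infinite.

\begin{definition}\label{def:cert}
A \emph{certificate} for a plain ground atom $A$ is a proof tree in $P^+\cup\mk P$ with label $A$, in which every subproof with a marked label is finite.
It is \emph{algebraic} if it has the form $\tau\theta$, where $\tau$ is an algebraic tree and $\theta$ maps variables to arbitrary ground terms.
The \emph{algebraic declarative semantics} $\Alg$ is the set of atoms with an algebraic certificate.
\end{definition}

The substitution $\theta$ is allowed because the finitely many atoms of a regular proof may contain arbitrary terms.
Note that a certificate records neither the clauses applied nor the values of their variables.

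\begin{proposition}\label{prop:incl}
An atom is in $\Flex$ iff it has a certificate. Moreover $\Reg\subseteq\Alg\subseteq\Flex$.
\end{proposition}
\begin{proof}
The plain labels of a certificate form a bounded comodel.
Conversely, let $I$ be a bounded comodel.
For $A\in I$, choose a ground instance $A\leftarrow B_1,\dots,B_n$ of a clause of $P$ with body in $I$, and a finite proof tree $\beta_A$ for $\mk A$ in $\mk P$.
The equations $\pi_A=\nd(A,\beta_A,\pi_{B_1},\dots,\pi_{B_n})$ define certificates.
If $I$ is finite, these equations mention finitely many atoms.
Replacing the arguments of these atoms by variables $\bar Y$, and each $\pi_A$ by $F_A(\bar Y)$, gives a scheme. Then $\pi_A$ is an instance of $\sem{F_A}$.
\end{proof}

\paragraph{Invariants}
An \emph{invariant} is an algebraic clause $\ell=(H\leftarrow B_1,\dots,B_k)$, where $H$ is plain and each $B_i$ is plain or marked.
Its \emph{assumptions} are $\Gamma_\ell=\{B_1,\dots,B_k,\mk B_1,\dots,\mk B_k\}$.

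Let $\cL$ be a set of invariants and $\Gamma$ a finite set of algebraic atoms.
The relation $\Gamma\vdash_\cL D$ is defined inductively.
It holds if $D\in\Gamma$, or if $D\leftarrow D_1,\dots,D_n$ is an algebraic instance of a clause of $P\cup\mk P\cup\cL$ and $\Gamma\vdash_\cL D_i$ for all $i$.
We call its derivations \emph{deductions}.
Deductions can be composed, and instantiated by algebraic substitutions.
A deduction of a marked atom uses only $\mk P$ and marked members of $\Gamma$, so in this case we omit $\cL$.

\begin{definition}\label{def:symb}
A \emph{symbolic comodel} is a finite set $\cL$ of invariants such that each $\ell\in\cL$, with head $H$, is
\begin{itemize}
\item \emph{consistent}: some clause of $P$ has an algebraic instance $H\leftarrow C_1,\dots,C_n$ with $\Gamma_\ell\vdash_\cL C_i$ for all $i$;
\item \emph{bounded}: $\Gamma_\ell\vdash\mk H$.
\end{itemize}
A ground atom is \emph{covered} by $\cL$ if it is an instance of a plain atom $A$ such that $\emptyset\vdash_\cL A$.
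\end{definition}

The two conditions adapt to clauses the bounded coinduction principle of~\cite{ADZ17}.
A finite union of symbolic comodels is a symbolic comodel.

\section{Big-step operational semantics}\label{sec:op}

In this section all terms are algebraic, and are represented by schemes.
For each variable $X$ we add a constant $c_X$, and write $t\kappa$ for the result of \emph{freezing} each variable $X$ of $t$ into $c_X$.
These constants do not occur in programs, invariants or initial goals.

A \emph{goal} $\langle G;E\rangle$ consists of a finite sequence of atoms and a finite set of equations. The atoms of an initial goal are plain.
If $A$ and $B$ have the same predicate symbol, $E_{A,B}$ is the set of equations between their corresponding arguments.
We write $E\vdash A=B$ if $E_{A,B}$ is defined and $E\cup E_{A,B}$ has a unifier.

The judgment
\[ \cL;\Gamma;S\Res{G}{E_1}{E_2} \]
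says that resolving $\langle G;E_1\rangle$ produces $E_2$.
Here $\cL$ is the set of available invariants, $\Gamma$ contains the frozen assumptions of the invariant being checked, and $S$ contains the atoms under resolution.
All three are initially empty, and we then omit them. The rules are in Figure~\ref{fig:op}.

\begin{figure}[ht]
\small
\begin{gather*}
\rn{empty}\ \frac{}{\cL;\Gamma;S\Res{\varepsilon}{E}{E}}\\[2ex]
\rn{step}\ \frac{\cL;\Gamma;S\cup\{A\}\Res{\bar C}{E_1\cup E_{A,B}}{E_2}\qquad \cL;\Gamma;S\Res{G_1,G_2}{E_2}{E_3}}
{\cL;\Gamma;S\Res{G_1,A,G_2}{E_1}{E_3}}\\
\text{if $B\leftarrow\bar C$ is a fresh renaming of a clause of $P\cup\mk P$, and $E_1\vdash A=B$}\\[2ex]
\rn{co-hyp}\ \frac{\cL;\Gamma;\emptyset\Res{\mk A}{E_1\cup E_{A,B}}{E_2}\qquad \cL;\Gamma;S\Res{G_1,G_2}{E_2}{E_3}}
{\cL;\Gamma;S\Res{G_1,A,G_2}{E_1}{E_3}}\\
\text{if $A$ is plain, $B\in S$, and $E_1\vdash A=B$}\\[2ex]
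\rn{use}\ \frac{\cL;\Gamma;S\Res{\bar C}{E_1\cup E_{A,B}}{E_2}\qquad \cL;\Gamma;S\Res{G_1,G_2}{E_2}{E_3}}
{\cL;\Gamma;S\Res{G_1,A,G_2}{E_1}{E_3}}\\
\text{if $B\leftarrow\bar C$ is a fresh renaming of a member of $\cL\cup\Gamma$, and $E_1\vdash A=B$}\\[2ex]
\rn{gen}\ \frac{\cL\cup\{\ell\};\Gamma_\ell\kappa;\emptyset\Res{\mk H\kappa,\bar C}{E_{H\kappa,B}}{E_0}\qquad \cL\cup\{\ell\};\Gamma;S\Res{G}{E_1}{E_2}}
{\cL;\Gamma;S\Res{G}{E_1}{E_2}}\\
\text{if $\ell$ is an invariant with head $H$, $(B\leftarrow\bar C)\in P$, and $\emptyset\vdash H\kappa=B$}
\end{gather*}
\caption{Big-step operational semantics. Members of $\Gamma$ are read as facts.}\label{fig:op}
\end{figure}

The first three rules are those of~\cite{DAZ20}.
There, \rn{co-hyp} calls ordinary SLD resolution in $P\cup\Pco$; here the same call is expressed by marking the atom.
Rule \rn{use} resolves an atom against an invariant or an assumption.
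Rule \rn{gen} introduces an invariant and checks it on frozen variables.
The check must find a bound for the head, and must resolve the head by a clause of $P$ before any invariant is used.

\begin{proposition}\label{prop:op}
\begin{enumerate}
\item If flexible coSLD resolution of $\langle G;E\rangle$ produces $E'$, then ${}\Res{G}{E}{E'}$.
\item The derivable judgments are recursively enumerable, uniformly in the program.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Mark the atoms in the calls to SLD resolution, and take $\cL=\Gamma=\emptyset$ throughout.
(2) Derivations are finite objects, and the side conditions are decidable by Lemma~\ref{lem:mgu}.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{The least element of an irregular list}
For the program in Figure~\ref{fig:intro} we use the invariants
\[ \ell_1:\ \id{from}(N,\Nats(N))\leftarrow\qquad\qquad
\ell_2:\ \id{minElem}(\Nats(N),N)\leftarrow\id{min}(N,s(N),N). \]
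Both are bounded by the coclauses.
The clause for $\id{from}$ reduces $\ell_1$ to an instance of itself.
To check $\ell_2$, freeze $N$ into $c$ and apply the recursive clause, which leaves
\[ \id{minElem}(\Nats(s(c)),M_1),\ \id{min}(c,M_1,c). \]
Rule \rn{use} with $\ell_2$ binds $M_1$ to $s(c)$ and asks for $\id{min}(s(c),s(s(c)),s(c))$.
One \rn{step} reduces this atom to the assumption $\id{min}(c,s(c),c)$, which also solves the second atom.

With $\ell_1$ and $\ell_2$, the goal of the Introduction reduces to $\id{min}(z,s(z),z)$, and succeeds with $L=\Nats(z)$ and $M=z$.
No atom $\id{from}(z,t)$ belongs to a finite comodel, so $\Reg\subsetneq\Alg$ for this program.

\paragraph{Bounds of growing size}
Incompleteness is illustrated in~\cite{DAZ20}, following~\cite{AD15}, by the clause $p(X)\leftarrow p(s(X))$ with the coclause $p(X)\Leftarrow$.
Every ground instance of $p(X)$ is true, but only $p(s(s(\dots)))$ is in $\Reg$.
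The invariant $p(X)\leftarrow$ gives all of them.

Now replace the coclause by $p(z)\Leftarrow$ and $p(s(X))\Leftarrow p(X)$.
Then $\Flex=\{p(s^n(z))\mid n\ge0\}$ and $\Reg=\emptyset$, and the bounds grow along the proof tree.
The invariant $p(X)\leftarrow\mk p(X)$ is trivially bounded.
It is consistent, since $\mk p(s(X))$ follows from $\mk p(X)$.
It covers all of $\Flex$.

\paragraph{Divergence with irregular output}
The evaluator in \cite[Section~5]{DAZ20} contains the usual list concatenation and, among others, the first three lines below. We add the fourth, which defines a counter.
\[
\begin{array}{lcl}
\id{eval}(\id{out}(N),\id{end},[N]) &\leftarrow&\\
\id{eval}(\id{seq}(E_1,E_2),R,S) &\leftarrow& \id{eval}(E_1,\id{end},S_1),\ \id{eval}(E_2,R,S_2),\ \id{concat}(S_1,S_2,S).\\
\id{eval}(\id{seq}(E_1,E_2),\id{div},S) &\Leftarrow& \id{eval}(E_1,\id{end},[N|S_1]),\ \id{concat}([N|S_1],S_2,S).\\
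\id{eval}(\id{count}(N),R,S) &\leftarrow& \id{eval}(\id{seq}(\id{out}(N),\id{count}(s(N))),R,S).
\end{array}
\]
Take the invariant $\id{eval}(\id{count}(N),\id{div},\Nats(N))\leftarrow$.
The atom $\id{concat}([N],\Nats(s(N)),\Nats(N))$ has a deduction of two steps.
Hence the invariant is consistent by lines four, two and one, and bounded by lines four, three and one.

\section{Soundness and completeness}\label{sec:results}

\paragraph{Relation between operational and declarative semantics}
Let $\sol(E)$ be the set of ground substitutions which are defined on $\Var(E)$ and unify $E$.
As in~\cite{DAZ20}, the answers to $\langle G;E\rangle$ which are \emph{correct} in a set $I$ of ground atoms are
\[ \ans(G,E,I)=\{\theta\in\sol(E)\mid G\theta\subseteq I\}. \]
The next two theorems hold for every program with coclauses and every initial goal.

\begin{theorem}[Soundness w.r.t.\ algebraic declarative semantics]\label{thm:sound}
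If ${}\Res{G}{E}{E'}$, then $\sol(E')\subseteq\ans(G,E,\Alg)$, and hence $\sol(E')\subseteq\ans(G,E,\Flex)$.
\end{theorem}

\begin{theorem}[Completeness w.r.t.\ algebraic declarative semantics]\label{thm:complete}
If $\theta\in\ans(G,E,\Alg)$, then there are $E'$ and $\sigma\in\sol(E')$ such that ${}\Res{G}{E}{E'}$ and $\theta\sqsubseteq\sigma$.
If the atoms of $G\theta$ have algebraic certificates whose labels are all finite, the derivation needs only invariants with finite atoms.
\end{theorem}

In the last case, if the goal is written with finite terms, then so are all equations in the derivation. The ordinary unification of coinductive logic programming then suffices.

\paragraph{Proof technique}
Symbolic comodels play the role that finite comodels have in the regular case.
The following lemmas relate them to resolution and to certificates.

\begin{lemma}[From resolution to invariants]\label{lem:op-inv}
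If ${}\Res{G}{E}{E'}$ and $\theta\in\sol(E')$, then $\theta\in\sol(E)$ and some symbolic comodel covers all atoms of $G\theta$.
\end{lemma}

\begin{lemma}[From invariants to certificates]\label{lem:inv-cert}
Every atom covered by a symbolic comodel has an algebraic certificate.
\end{lemma}

\begin{lemma}[From certificates to invariants]\label{lem:cert-inv}
Every atom with an algebraic certificate is covered by a symbolic comodel.
If all labels of the certificate are finite, the atoms of the invariants can be taken finite.
\end{lemma}

\begin{lemma}[From invariants to resolution]\label{lem:inv-op}
Let $\theta\in\sol(E)$, and let the symbolic comodel $\cL^*$ cover all atoms of $G\theta$.
Then, for some $E'$ and $\sigma\in\sol(E')$ with $\theta\sqsubseteq\sigma$, the judgment ${}\Res{G}{E}{E'}$ is derivable using only invariants of $\cL^*$.
\end{lemma}

The central one is Lemma~\ref{lem:cert-inv}.
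A nonterminal may be called with infinitely many tuples of arguments, and the nodes it produces need not be correct for any other tuple.
The clause justifying a node may also vary from call to call, depending on which arguments happen to be equal.
We show that the calls are covered by finitely many generic tuples, each satisfying every finite disjunction of equation systems that all the calls satisfy.
Each generic tuple yields a clause, whose body consists of the labels of the subproofs passed as arguments.

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Let $\theta\in\sol(E')$. By Lemmas~\ref{lem:op-inv} and~\ref{lem:inv-cert}, $\theta\in\sol(E)$ and $G\theta\subseteq\Alg$.
The last inclusion follows from Proposition~\ref{prop:incl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Apply Lemma~\ref{lem:cert-inv} to each atom of $G\theta$, and then Lemma~\ref{lem:inv-op} to the union of the symbolic comodels obtained.
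\end{proof}

\paragraph{Completeness issues}
Consider semi-algorithms whose input is a program with coclauses and a goal written with finite terms.
We call one \emph{sound} if it accepts only goals with an answer correct in $\Flex$.
We call it \emph{complete} for a class of certificates if it accepts $\langle G;E\rangle$ whenever, for some $\theta\in\sol(E)$, all atoms of $G\theta$ have certificates in the class.
By Proposition~\ref{prop:op} and the two theorems, there is a sound semi-algorithm which is complete for algebraic certificates.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item No sound semi-algorithm is complete for the certificates which become algebraic when their marked subproofs are erased.
\item No sound semi-algorithm is complete for the certificates which become regular when each label is replaced by the name of a clause justifying that node.
\item Let $n\ge1$. If a sound semi-algorithm is complete for the certificates generated by recursion schemes of order at most $n$, then equality of the trees generated by productive schemes of order at most $n$ is decidable.
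\end{enumerate}
\end{theorem}

Higher-order schemes are recalled in the appendix.
Items 1 and 2 explain why Definition~\ref{def:cert} constrains both the bounds and the terms.
For $n=1$, item 3 shows that any semi-algorithm with the properties of ours yields the decidability theorem of S\'enizergues.
In a recent preprint, Xiao and Sun~\cite[Theorem~1.1]{XS26} prove that equality of the trees generated by productive schemes of order at most four is undecidable.
By item 3, completeness is therefore impossible for $n\ge4$. We do not settle orders two and three.

\section{Related work and conclusion}\label{sec:related}

We have shown that flexible coSLD resolution, extended by invariants, computes exactly the answers with algebraic certificates.
By Lemmas~\ref{lem:inv-cert} and~\ref{lem:cert-inv}, these are also the answers covered by a symbolic comodel.

The closest result is the regular completeness theorem of Dagnino, Ancona and Zucca~\cite{DAZ20}, which rests on Dagnino's study of regular coinduction~\cite{Dag21}.
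We have kept their first three rules and their formulation of soundness and completeness. The big-step style goes back to Ancona and Dovier~\cite{AD15}.

Several calculi prove irregular goals in purely coinductive programs.
Fu et al.~\cite{FKSP16} use Horn clauses as coinductive hypotheses, for resolution by matching on finite terms and clauses without local variables.
Our rule \rn{gen} adapts their rules \textsc{Mu} and \textsc{Lam}, and Lemma~\ref{lem:inv-cert} follows the idea of their corecursive evidence.
They prove that a suitable hypothesis exists for \emph{simple loops}, which have one iteration point and spawn no further loops.
Basold, Komendantskaya and Li~\cite{BKL19} allow fixpoint terms, treat the predicate $\id{from}$, and prove soundness.
Komendantskaya, Rozplokhas and Basold~\cite{KRB20} show that cut cannot be eliminated from such a calculus, and give heuristics for finding cut formulae.
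These works do not consider coclauses. To our knowledge, completeness for algebraic proofs is new also for purely coinductive programs.

The elimination of variables in Lemma~\ref{lem:mgu}, trim schemes, and cutting terms at a fixed depth are familiar from the theory of infinite trees and of pushdown equivalence; see~\cite{Cou83,Jan10}.
Lemma~\ref{lem:basis} below is a syntactic form of the decomposition of a Noetherian space into irreducible components, as used in algebraic geometry over groups~\cite{BMR99}.
A related finiteness argument underlies the checking of Herbrand equalities between finite terms~\cite{MRS05}.

Rule \rn{gen} guesses its invariant, so our semi-algorithm relies on enumeration, and we make no claim about efficiency.
A natural next step is to guide it by the heuristics of~\cite{FKSP16,KRB20}, keeping enumeration as a fallback that preserves completeness.

\appendix
\section{Proofs}

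\subsection*{Unification}

\begin{proof}[Proof of Lemma~\ref{lem:mgu}]
We use induction on the number of variables of $E$.
First test whether every equation has equal sides. If so, take the identity.
Otherwise, unfold an equation with different sides until a position with different labels is found.
If both labels are function symbols, $E$ has no unifier.
If not, one side has a variable $X$ at this position, and the other has a subterm $u\ne X$.
Let $v=u$ if $u$ is a variable, and otherwise let $v$ solve $v=u[X\mapsto v]$. Put $\eta=[X\mapsto v]$.

Every unifier $\sigma$ of $E$ satisfies $X\sigma=u\sigma$, and hence $X\sigma=v\sigma$.
Indeed, if $u$ is not a variable, both $X\sigma$ and $v\sigma$ solve the equation $w=u(\sigma[X\mapsto w])$, whose solution is unique by induction on depth.
Thus $\sigma=\eta\sigma$, and $\sigma$ unifies $E\eta$.

The variables of $E\eta$ are in $\Var(E)\setminus\{X\}$, so the induction hypothesis applies.
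If $E\eta$ has no unifier, neither has $E$.
Otherwise let $\mu'$ be its mgu, and put $\mu=\eta\mu'$.
Then $\mu$ unifies $E$, and so does every $\sigma$ with $\sigma=\mu\sigma$.
Conversely, a unifier $\sigma$ of $E$ satisfies $\sigma=\eta\sigma=\eta\mu'\sigma=\mu\sigma$.
Taking $\sigma=\mu$ gives idempotence. Finally, $X$ occurs in no value of $\mu$.
\end{proof}

\subsection*{Soundness}

\begin{proof}[Proof of Lemma~\ref{lem:op-inv}]
By induction on the rules, a derivable judgment with goal $\langle G;E_1\rangle$ and output $E_2$ satisfies $E_1\subseteq E_2$ and $\Var(G)\subseteq\Var(E_2)$, and $E_2$ has a unifier if $E_1$ has one.
In particular $\theta\in\sol(E)$, and $G\theta$ is ground.

Cut the given derivation at the first premise of each application of \rn{gen}.
This splits it into \emph{blocks}: the main block, which contains the conclusion, and one block rooted at each such premise.
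Within a block $b$ the second component of the judgments is a constant set $\Gamma_b$, which is closed under marking.
All sets of equations in $b$ are included in the output $E_b$ of its root.
The set $E_b$ has a unifier, by hypothesis for the main block and by the side condition of \rn{gen} for the others. Let $\mu_b$ be its mgu.

For an atom $D$ of $b$, let $D^b$ be $D\mu_b$ with the constants $c_X$ replaced by distinct new variables.
Put $\Delta_b=\{D^b\mid D\in\Gamma_b\}$.
We have $A^b=B^b$ whenever $E_{A,B}\subseteq E_b$.
Since clauses and invariants contain no frozen constants, the map $D\mapsto D^b$ sends their renamings to algebraic instances of them.

Let $\cL^*$ consist of
\begin{itemize}
\item the invariants introduced by \rn{gen} anywhere in the derivation, and
\item the invariants $A^b\leftarrow\Delta_b$, for each plain atom $A$ selected by \rn{step} in a block $b$.
\end{itemize}

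\emph{Claim 1. If $D$ occurs in the goal of a judgment of $b$, then $\Delta_b\vdash_{\cL^*}D^b$.}
We use induction on the derivation of that judgment.
The last premise accounts for all atoms except the selected one, $A$.
For \rn{step}, and for \rn{use} with an invariant, apply the induction hypothesis to the first premise, and conclude by the instance $B^b\leftarrow\bar C^b$.
For \rn{use} with an assumption, $A^b=B^b\in\Delta_b$.
For \rn{co-hyp}, $A^b=B^b$ with $B\in S$ plain.
Since $S$ is empty at the root of $b$, the atom $B$ was selected by \rn{step} in $b$. Hence $B^b\leftarrow\Delta_b$ belongs to $\cL^*$, which proves the claim.

Let \rn{gen} introduce $\ell$, with head $H$, and let $b$ be the block of its first premise.
Then $(H\kappa)^b=B^b$ and $\Delta_b$ are obtained from $H$ and $\Gamma_\ell$ by a renaming.
Apply Claim~1 to the root of $b$ and undo the renaming. This shows that $\ell$ is consistent and bounded.

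\emph{Claim 2. If $D$ occurs in the goal of a judgment of $b$, then $\Delta_b\vdash\mk D^b$.}
We use the same induction.
For \rn{step}, the marked version of the applied clause is in $\mk P$.
For \rn{co-hyp}, the goal of the first premise is $\mk A$.
For \rn{use} with an assumption, $\Delta_b$ is closed under marking.
For \rn{use} with an invariant, this invariant was introduced by \rn{gen}, so it is bounded.
Its marked head is thus deducible from the marked versions of its body atoms.
Instantiate this deduction, and compose it with those given by the induction hypothesis for the first premise.

An invariant $A^b\leftarrow\Delta_b$ is bounded by Claim~2.
It is consistent by Claim~1, applied to the first premise of the corresponding \rn{step}; the clause used there is in $P$, because $A$ is plain.
So $\cL^*$ is a symbolic comodel.
The main block $b$ has no frozen constants, and $\Delta_b=\emptyset$.
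For $D$ in $G$ we get $\emptyset\vdash_{\cL^*}D\mu_b$, and $D\theta=D\mu_b\theta$ is covered.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv-cert}]
Let $\cL$ be a symbolic comodel.
For each $\ell\in\cL$, with head $H$ and variables $\bar X$, fix deductions $\delta^\ell_0$ of $\mk H$ and $\delta^\ell_1,\dots,\delta^\ell_n$ of $C_1,\dots,C_n$, as in Definition~\ref{def:symb}.
We may assume that only the variables $\bar X$ occur in them, by replacing the others with a ground algebraic term.
Such a term exists: take $v=f(v,\dots,v)$ for any function symbol $f$.

Let $\Gamma$ be closed under marking, and let $\delta$ deduce $D$ from $\Gamma$, with immediate subdeductions $\delta_1,\dots,\delta_k$.
We define recursively a deduction $\mk\delta$ of $\mk D$ from $\Gamma$.
If $\delta$ is an assumption, so is $\mk\delta$.
If $\delta$ ends with a clause of $P\cup\mk P$, apply the marked clause to $\mk\delta_1,\dots,\mk\delta_k$.
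If $\delta$ ends with an instance $\ell\rho$ of an invariant, compose $\delta_0^\ell\rho$ with $\mk\delta_1,\dots,\mk\delta_k$.

Take a variable $\xi_B$ for each $B\in\Gamma$, and a nonterminal $F_\ell$ for each $\ell\in\cL$.
We translate $\delta$ into an expression $[\delta]$, first for marked $D$ and then for plain $D$.
Algebraic terms and atoms stand here for expressions denoting them in a trim scheme.
\[
[\delta]=\begin{cases}
\xi_D & \text{if $\delta$ is an assumption},\\
\nd(D,[\delta_1],\dots,[\delta_k]) & \text{if $\delta$ ends with a clause of $\mk P$},\\
\nd(D,[\mk\delta],[\delta_1],\dots,[\delta_k]) & \text{if $\delta$ ends with a clause of $P$},\\
F_\ell(\bar X\rho,(e_B)_{B\in\Gamma_\ell}) & \text{if $\delta$ ends with $\ell\rho$}.
\end{cases}
\]
In the last case, let $B_1,\dots,B_k$ be the body of $\ell$. Then $e_B$ is $[\delta_i]$ if $B=B_i$, and $[\mk\delta_i]$ if $B=\mk B_i$; if several cases apply, choose one.
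We add to the scheme the equations
\begin{equation}\label{eq:Fl}
F_\ell(\bar X,(\xi_B)_{B\in\Gamma_\ell})=\nd(H,[\delta^\ell_0],[\delta^\ell_1],\dots,[\delta^\ell_n]).
\end{equation}

Let $\cC$ be the least set of trees which contains
\begin{itemize}
\item[(i)] every finite proof tree in $\mk P$;
\item[(ii)] every $\nd(A,\pi_0,\dots,\pi_n)$ such that all $\pi_i\in\cC$, and $A$ and the labels of the $\pi_i$ form a ground instance of a clause of $P^+$;
\item[(iii)] every $\sem{F_\ell}\alpha$ with $\alpha$ admissible.
\end{itemize}
Here an assignment $\alpha$ is \emph{admissible} if it maps the ordinary variables to ground terms, and each $\xi_B$ to a tree of $\cC$ with label $B\alpha$.
A tree of $\cC$ with a marked label has form (i).

By induction on $\delta$, first for marked and then for plain $D$, if $\alpha$ is admissible then $\sem{[\delta]}\alpha$ is in $\cC$ and has label $D\alpha$.
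The four cases use admissibility, (i), (ii) and (iii), respectively.
By \eqref{eq:Fl}, every tree of form (iii) therefore also has form (ii).
So every tree of $\cC$ has form (i) or (ii), and its immediate subproofs are in $\cC$.
Hence every tree of $\cC$ with a plain label is a certificate.

Finally, let $\delta$ deduce a plain atom $A$ from $\emptyset$, and let $A\theta$ be a ground instance.
We may take $\theta$ ground and defined on all variables of $\delta$.
Then $\sem{[\delta]}\theta$ is an algebraic certificate for $A\theta$.
\end{proof}

\subsection*{Completeness}

The next lemma provides the generic tuples announced in Section~\ref{sec:results}.
The set $R$ in it is arbitrary, and we do not need to compute $\Theta$.

\begin{lemma}\label{lem:basis}
Let $V$ be a finite set of variables and $R$ a set of ground substitutions with domain $V$.
There is a finite set $\Theta$ of idempotent algebraic substitutions, involving only variables of $V$, with the following properties.
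\begin{enumerate}
\item For every $\sigma\in R$ there is $\theta\in\Theta$ with $\sigma=\theta\sigma$, and for every $\theta\in\Theta$ there is such a $\sigma\in R$.
\item Let $E_1,\dots,E_m$ be finite sets of equations between algebraic terms with variables in $V$. If every $\sigma\in R$ unifies one of them, then every $\theta\in\Theta$ unifies one of them.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|V|$. If $R$ is empty, take $\Theta=\emptyset$.
If $R$ is not empty and the set containing only the identity satisfies item~2, take this set.

Otherwise there are $E_1,\dots,E_m$ such that every $\sigma\in R$ unifies one of them, and each contains an equation with different sides.
Discard those without unifiers.
Let $\mu_j$ be the mgu of $E_j$, and let $V_j$ be the set of variables of the terms $X\mu_j$, for $X\in V$.
By Lemma~\ref{lem:mgu}, $V_j\subsetneq V$, and $\mu_j$ is the identity on $V_j$.
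Let $R_j$ consist of the restrictions to $V_j$ of those $\sigma\in R$ which unify $E_j$.
The induction hypothesis gives a set $\Theta_j$ for $R_j$. Put
\[ \Theta=\{\mu_j\theta\mid 1\le j\le m,\ \theta\in\Theta_j\}. \]
Each $\mu_j\theta$ is idempotent, because the variables in its values are fixed by both $\mu_j$ and $\theta$.

If $\sigma\in R$ unifies $E_j$, and its restriction $\sigma'$ to $V_j$ satisfies $\sigma'=\theta\sigma'$, then $\sigma=\mu_j\sigma=\mu_j\theta\sigma$.
So both parts of item~1 follow from item~1 for the sets $\Theta_j$.

For item~2, suppose that every $\sigma\in R$ unifies one of $E'_1,\dots,E'_r$.
Since $\sigma=\mu_j\sigma$ when $\sigma$ unifies $E_j$, every member of $R_j$ unifies one of $E'_1\mu_j,\dots,E'_r\mu_j$.
Then so does every $\theta\in\Theta_j$. That is, $\mu_j\theta$ unifies some $E'_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert-inv}]
Let $\pi=\tau\theta_0$ be an algebraic certificate for $A_0$.
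The tree $\tau$ is not a variable, since the values of $\theta_0$ are terms.
So we can write $\tau=\sem{F_0}$ for a nonterminal $F_0$ of a trim scheme.

\medskip\noindent\emph{Calls and shapes.}
A \emph{call} is a pair $(F,\alpha)$, where $\alpha$ assigns trees to the parameters of $F$ and $\sem F\alpha$ is a subproof of $\pi$.
Then $e_F$ has root $\nd$.
Since the scheme is trim, for each subexpression $e$ of $e_F$ the tree $\sem e\alpha$ is a subtree of $\pi$. So it is a term, an atom or a subproof. The same holds for each value $x\alpha$.
For a tree $t=\nd(D,\dots)$ let $|t|=\nd(D)$, and for any other tree let $|t|=t$.

The \emph{depth} of a position is the number of function symbols strictly above it; predicate symbols and $\nd$ are not counted.
Fix $d$ such that all occurrences of function symbols in $P\cup\Pco$ have depth less than $d$.
A function symbol is \emph{foreign} if it does not occur in $P\cup\Pco$.
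A tuple of finite trees is \emph{shallow} if no variable occurs twice in it, and all its function symbols are non-foreign and have depth less than $d$.

Given a call $(F,\alpha)$, consider the tuple $(|x\alpha|)_x$, indexed by the parameters of $F$.
Replace each outermost term in it which has depth $d$ or a foreign root by a variable, named after its position.
We obtain a shallow tuple $\bs=(\bs_x)_x$, the \emph{shape} of the call.
We also obtain a ground substitution $\sigma$ on $\Var(\bs)$, the \emph{coordinates} of the call, with $|x\alpha|=\bs_x\sigma$.
The pair $K=(F,\bs)$ is the \emph{kind} of the call.
There are finitely many kinds, since shapes have bounded height and use finitely many symbols.
Let $R_K$ be the set of coordinates of the calls of kind $K$, and let $\Theta_K$ be given for $R_K$ by Lemma~\ref{lem:basis}.

Fix a kind $K=(F,\bs)$, and read $\bs$ as the assignment $x\mapsto\bs_x$.
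For each subexpression $e$ of $e_F$, let $t_e=|\sem e\bs|$, which is an algebraic tree.
For every call $(F,\alpha)$ of kind $K$, with coordinates $\sigma$, we have
\begin{gather}
t_e\sigma=|\sem e\alpha|,\label{eq:te}\\
\text{if a variable $Z$ occurs in $t_e$ at depth less than $d$, then $Z\sigma$ has a foreign root.}\label{eq:deep}
\end{gather}
If $e$ is a parameter, \eqref{eq:te} holds by definition.
Otherwise $t_e=|\sem e|\bs$ and $|\sem e\alpha|=|\sem e|\alpha$.
A parameter $x$ occurring in $|\sem e|$ is mapped by $\alpha$ to a term or an atom, so $x\alpha=\bs_x\sigma$, and \eqref{eq:te} follows.
Property \eqref{eq:deep} holds for each $\bs_x$ by construction, and substituting $\bs_x$ into a tree cannot decrease depths.

\medskip\noindent\emph{Patterns.}
A \emph{pattern} is a tuple $\bp\eta$, where $\bp$ is shallow and $\eta$ is an idempotent algebraic substitution involving only variables of $\bp$.
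By idempotence, a tuple $\bp\rho$ is an instance of $\bp\eta$ iff $Y\rho=Y\eta\rho$ for all $Y\in\Var(\bp)$.

For every kind $K'=(F',\bs')$ and $\theta'\in\Theta_{K'}$, the tuple $\bs'\theta'$ is a pattern.
So is the tuple $(\nd(D),\nd(D_1),\dots,\nd(D_n))$, for every clause $D\leftarrow D_1,\dots,D_n$ of $P^+\cup\mk P$.
To see this, replace repeated occurrences of variables by new variables, and let $\eta$ map them back.

\medskip
\emph{Claim. Let $\bt=(t_{e_1},\dots,t_{e_m})$ for subexpressions $e_j$ of $e_F$, and let $\Pi$ be a finite set of patterns.
If $\bt\sigma$ is an instance of a member of $\Pi$ for every $\sigma\in R_K$, then so is $\bt\theta$ for every $\theta\in\Theta_K$.}

Suppose that $\bt\sigma$ is an instance of $\bp\eta\in\Pi$, and hence of $\bp$.
By \eqref{eq:deep}, wherever $\bt$ has a variable, $\bt\sigma$ has a function symbol which is foreign or has depth at least $d$.
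As $\bp$ is shallow, it has no symbol at such a position.
So $\bt$ agrees with $\bp$ at all positions where $\bp$ has a symbol.
Since no variable is repeated in $\bp$, we get $\bt=\bp\rho$, where the values of $\rho$ are subterms of $\bt$. They are algebraic, and depend only on $\bt$ and $\bp$.
For any substitution $\gamma$, the tuple $\bt\gamma$ is then an instance of $\bp\eta$ iff $\gamma$ unifies
\[ \{\,Y\rho=Y\eta\rho\mid Y\in\Var(\bp)\,\}. \]
Finitely many sets of equations arise in this way, and every $\sigma\in R_K$ unifies one of them.
The claim follows from item~2 of Lemma~\ref{lem:basis}.

\medskip\noindent\emph{The clauses.}
Call a subexpression $e$ of $e_F$ a \emph{proof expression} if $t_e$ has root $\nd$, and then write $t_e=\nd(D_e)$.
For $\theta\in\Theta_K$ define
\[ \ell_{K,\theta}=(D_{e_F}\leftarrow B_1,\dots,B_k)\theta, \]
where $\nd(B_1),\dots,\nd(B_k)$ are the components of $\bs$ with root $\nd$.
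A proof expression $e$ has one of three forms.
\begin{itemize}
\item[(a)] $e$ is a parameter. Then $D_e\theta$ is in the body of $\ell_{K,\theta}$.

\item[(b)] $e=\nd(a,e_1,\dots,e_n)$.
By \eqref{eq:te} the $e_i$ are proof expressions and, for every $\sigma\in R_K$, the clause $(D_e\leftarrow D_{e_1},\dots,D_{e_n})\sigma$ is an instance of a clause of $P^+\cup\mk P$.
By the Claim, so is $(D_e\leftarrow D_{e_1},\dots,D_{e_n})\theta$.

\item[(c)] $e=F'(e_1,\dots,e_m)$. Let $\bt=(t_{e_1},\dots,t_{e_m})$.
For each call $(F,\alpha)$ of kind $K$, the pair $(F',[x_j\mapsto\sem{e_j}\alpha]_j)$ is a call.
So, by \eqref{eq:te} and item~1 of Lemma~\ref{lem:basis}, every $\bt\sigma$ with $\sigma\in R_K$ is an instance of some $\bs'\theta'$, where $K'=(F',\bs')$ is a kind and $\theta'\in\Theta_{K'}$.
By the Claim, $\bt\theta=\bs'\theta'\rho$ for some such $K',\theta'$ and some algebraic $\rho$.

If $x_j$ occurs in $|\sem{F'}|$, then $e_j$ is not a proof expression, and $\sem{e_j}\bs=t_{e_j}$.
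Hence $t_e=|\sem{F'}|\bt$, and $t_e\theta=|\sem{F'}|\bs'\theta'\rho$.
Therefore $\ell_{K',\theta'}\rho$ has head $D_e\theta$, and its body consists of the atoms $D_{e_j}\theta$ with $e_j$ a proof expression.
\end{itemize}

\noindent\emph{Clauses with a marked head.}
We show that, if the head of $\ell_{K,\theta}$ is marked, it is deducible from the body.
A call of kind $K=(F,\bs)$ then denotes a subproof with a marked label. This subproof is finite and has only marked labels.
So $\sem F$ has finitely many nodes, and all the atoms $D_e$ are marked.
We use induction on the number of nodes of $\sem F$.
In case (c), $e$ is a proper subexpression of $e_F$, which has root $\nd$.
Thus $\sem{F'}$ has fewer nodes than $\sem F$, and the head of $\ell_{K',\theta'}$ is deducible from its body.
In case (b) the clause is in $\mk P$.
An inner induction on $e$, using (a)--(c), now deduces every $D_e\theta$ from the body of $\ell_{K,\theta}$. Take $e=e_F$.

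\medskip\noindent\emph{The symbolic comodel.}
Let $\cL$ be the finite set of the clauses $\ell_{K,\theta}$ with a plain head, and let $\ell=\ell_{K,\theta}$ be one of them, with head $H$.
By induction on $e$, we have $\Gamma_\ell\vdash_\cL D_e\theta$ for every proof expression $e$.
Case (a) is immediate.
In case (b), a clause of $P^+$ is replaced by the clause of $P$ it comes from.
In case (c), either $\ell_{K',\theta'}\in\cL$, or we use the deduction just constructed.

Now apply (b) to $e_F=\nd(a,e_0,\dots,e_n)$. As $H$ is plain, the clause is in $P^+$.
So $D_{e_0}\theta=\mk H$, and $H\leftarrow D_{e_1}\theta,\dots,D_{e_n}\theta$ is an instance of a clause of $P$.
Hence $\ell$ is bounded and consistent, and $\cL$ is a symbolic comodel.

The pair $(F_0,\theta_0)$ is a call, and its shape has no component with root $\nd$.
By \eqref{eq:te} and item~1 of Lemma~\ref{lem:basis}, $A_0$ is an instance of the head of a member of $\cL$ with empty body. So $A_0$ is covered.
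By the same item, each $\ell_{K,\theta}$ has an instance whose atoms are labels of $\pi$. If these are finite, so are the atoms of $\ell_{K,\theta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv-op}]
In this proof ground terms may contain frozen constants.
For a finite set $\Gamma$ of ground algebraic atoms, let $I_\Gamma=\Ind(P\cup\mk P\cup\cL^*\cup\Gamma)$.
We prove the following statement for all $\cL\subseteq\cL^*$, by induction on $|\cL^*\setminus\cL|$.
\begin{quote}
For all $\Gamma$, $S$, $\langle G;E\rangle$ and $\theta\in\sol(E)$ with $G\theta\subseteq I_\Gamma$, there are $E'$ and $\sigma\in\sol(E')$ such that $\theta\sqsubseteq\sigma$ and $\cL;\Gamma;S\Res{G}{E}{E'}$ is derivable using only invariants of $\cL^*$.
\end{quote}

Let $\cL=\cL^*$. Choose finite proof trees for the atoms of $G\theta$, and use induction on their total number of nodes.
If $G$ is empty, apply \rn{empty}.
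Otherwise let $G=A,G'$.
The proof of $A\theta$ ends with a ground instance of a member of $P\cup\mk P\cup\cL^*\cup\Gamma$.
Take a fresh renaming $B\leftarrow\bar C$ of that member, with variables outside the domain of $\theta$.
Extend $\theta$ to a ground $\theta_1$ which maps it to that instance.
Then $\theta_1\in\sol(E\cup E_{A,B})$, so $E\vdash A=B$.
The inner induction hypothesis for $\langle\bar C;E\cup E_{A,B}\rangle$ and $\theta_1$ gives an output $E_2$ and $\theta_2\in\sol(E_2)$ with $\theta_1\sqsubseteq\theta_2$.
Since $G'\theta_2=G'\theta$, it applies also to $\langle G';E_2\rangle$ and $\theta_2$.
We conclude by \rn{step} or \rn{use}.

Now let $\ell\in\cL^*\setminus\cL$, with head $H$.
In the deductions showing that $\ell$ is consistent and bounded, freeze all variables.
We obtain $\mk H\kappa\in I_{\Gamma_\ell\kappa}$, and a ground instance $(B\leftarrow\bar C)\gamma$ of a clause of $P$ with $B\gamma=H\kappa$ and $\bar C\gamma\subseteq I_{\Gamma_\ell\kappa}$.
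Thus $\gamma\in\sol(E_{H\kappa,B})$.
The induction hypothesis for $\cL\cup\{\ell\}$ gives the first premise of \rn{gen} when applied to $\gamma$, and the second when applied to $\theta$.
This proves the statement.

Covered atoms belong to $I_\emptyset$, as one sees by instantiating their deductions.
So the lemma follows by taking $\cL$, $\Gamma$ and $S$ empty.
The resulting $E'$ contains no frozen constants, and any that occur in $\sigma$ can be replaced by a ground term of the original signature.
\end{proof}

\subsection*{Completeness issues}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(1) It is not semi-decidable whether a deterministic two-counter machine, started in state $q_0$ with both counters zero, runs forever~\cite{Min67}.
Write each transition as $(q,a,b)\to(q',a',b')$, with $a,b,a',b'$ built from $z$, $s$ and variables.
For instance, decrementing the first counter is $(q,s(X),Y)\to(q',X,Y)$.
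Consider the following program, where the last line is repeated for each transition.
\[
\begin{array}{lcl}
p(T)&\leftarrow&p(s(T)).\\
p(T)&\Leftarrow&\id{run}(q_0,z,z,T).\\
\id{run}(Q,X,Y,z)&\Leftarrow&\\
\id{run}(q,a,b,s(T))&\Leftarrow&\id{run}(q',a',b',T).
\end{array}
\]
We have $p(s^n(z))\in\Ind(P\cup\Pco)$ iff the machine performs at least $n$ steps.
The only proof tree for $p(z)$ in $P$ is $\sem{F(z)}$, where $F(x)=\nd(p(x),F(s(x)))$.
So $p(z)\in\Flex$ iff the machine runs forever, and in that case its certificates are in the stated class.
A sound and complete semi-algorithm would thus accept $p(z)$ exactly when the machine runs forever.

\medskip
(2) Take a monoid $M$ with generators $1,\dots,k$, relations $l_j=r_j$ for $1\le j\le m$, and undecidable word problem~\cite{Post47}.
Equality of words in $M$ is semi-decidable, so inequality is not.
Let $f$ have arity $k+1$, and read words over $\{1,\dots,k\}$ as positions.
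Let $w[t]$ be the term with $t$ at position $w$, the symbol $f$ at all positions above it, and new variables elsewhere.
Consider the program
\[
\begin{array}{lcl}
\id{eq}(X,X)&\leftarrow&\\
\id{tree}(X)&\leftarrow&\id{eq}(X,f(X_1,\dots,X_k,Y)),\ \id{tree}(X_1),\dots,\id{tree}(X_k),\\
&&\id{eq}(X,l_1[Y_1]),\ \id{eq}(X,r_1[Y_1]),\dots,\id{eq}(X,l_m[Y_m]),\ \id{eq}(X,r_m[Y_m]).\\
\id{tree}(X)&\Leftarrow&
\end{array}
\]
Then $\id{tree}(t)\in\Flex$ iff $t$ has the symbol $f$ at every word $w$, and has equal subterms at $wl_j$ and $wr_j$ for all $w$ and $j$.
The second condition says that $t$ has equal subterms at any two words which are equal in $M$.
For distinct constants $a,b$ and words $u,v$, take the goal
\[ \langle\,\id{tree}(X);\ \{X=u[f(\_,\dots,\_,a)],\ X=v[f(\_,\dots,\_,b)]\}\,\rangle. \]
If $u=v$ in $M$, it has no correct answer.
Otherwise it has one: let the last argument of $f$ be $a$ at the words equal to $u$ in $M$, and $b$ at the others.
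Every true atom $\id{tree}(t)$ has a certificate in which each bound is a single node, and its tree of clause names is regular.
A sound and complete semi-algorithm would thus accept the goal exactly when $u\ne v$ in $M$.

\medskip
(3) Simple types are built from a base type $o$. The order of $o$ is $0$, and the order of $T\to U$ is the maximum of $\mathrm{order}(T)+1$ and $\mathrm{order}(U)$.
A scheme of order at most $n$ has finitely many nonterminals, with types of order at most $n$.
Each has an equation $F\,x_1\cdots x_m=e_F$, whose sides are applicative terms of type $o$.
A start nonterminal of type $o$ generates a tree by outermost rewriting.
The scheme is \emph{productive} if every term of type $o$ met in this process rewrites to one headed by a symbol.
Inequality of the trees generated by productive schemes is semi-decidable, so it is enough to semi-decide equality.

Take two such schemes, with disjoint nonterminals and start nonterminals $F_0$ and $F_0'$.
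Encode an applicative term $e$ by a finite first-order term $\code e$.
The encoding uses a binary symbol for application, a new constant for each symbol and nonterminal, and a variable $\code x$ for each parameter $x$.
The program has the coclause $\id{ev}(X,Y)\Leftarrow$ and, for each nonterminal $F$ and each symbol $g$, the clauses
\[
\begin{array}{lcl}
\id{ev}(\code{F\,x_1\cdots x_m},Y)&\leftarrow&\id{ev}(\code{e_F},Y).\\
\id{ev}(\code{g\,x_1\cdots x_m},g(Y_1,\dots,Y_m))&\leftarrow&\id{ev}(\code{x_1},Y_1),\dots,\id{ev}(\code{x_m},Y_m).
\end{array}
\]
For a closed $e$ of type $o$, the code $\code e$ matches the first argument of exactly one clause head. That clause performs an outermost rewriting step, or checks a root symbol.
By productivity and induction on depth, $\id{ev}(\code{F_0},t)\in\Flex$ implies that $t$ is the tree $t_0$ generated by $F_0$.

We now generate a certificate for $\id{ev}(\code{F_0},t_0)$.
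Translate types by $o^\dagger=o$ and $(T\to U)^\dagger=o\to T\to T^\dagger\to U^\dagger$; this preserves the order.
For each parameter $x:T$ take parameters $\code x:o$, $x:T$ and $x^\dagger:T^\dagger$, and write $\tilde x$ for this sequence.
For each nonterminal or symbol $h:T$ take a new nonterminal $h^\dagger:T^\dagger$.
Translate applications by $(e\,e')^\dagger=e^\dagger\,\code{e'}\,e'\,e'^\dagger$.
Abbreviate $\nd(A,\nd(\mk A),\bar\pi)$ by $\mathsf{cert}(A;\bar\pi)$, and add to the original equations
\begin{align*}
F^\dagger\,\tilde x_1\cdots\tilde x_m&=\mathsf{cert}\big(\id{ev}(\code{F\,x_1\cdots x_m},\,F\,x_1\cdots x_m);\ e_F^\dagger\big),\\
g^\dagger\,\tilde x_1\cdots\tilde x_m&=\mathsf{cert}\big(\id{ev}(\code{g\,x_1\cdots x_m},\,g\,x_1\cdots x_m);\ x_1^\dagger,\dots,x_m^\dagger\big).
\end{align*}
The new scheme has order at most $n$, because $n\ge1$.
Encoding and translation commute with substitution.
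So, for closed $e$ of type $o$, the term $e^\dagger$ rewrites to $\mathsf{cert}(\id{ev}(\code e,e);e'^\dagger)$ if $e$ is headed by a nonterminal and rewrites at its head to $e'$.
It rewrites to $\mathsf{cert}(\id{ev}(\code e,e);e_1^\dagger,\dots,e_m^\dagger)$ if $e=g\,e_1\cdots e_m$.
These are the two forms of clause, so $F_0^\dagger$ generates a certificate for $\id{ev}(\code{F_0},t_0)$.

The same holds for $F_0'$.
Hence a sound semi-algorithm which is complete for order $n$ accepts the goal
$\langle\id{ev}(\code{F_0},Y),\id{ev}(\code{F_0'},Y);\emptyset\rangle$
exactly when the two schemes generate the same tree.
If the given schemes are as in Section~\ref{sec:basic}, so is the new one, and the certificates are algebraic.
\end{proof}

\end{document}
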